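# The tail of the firing rate distribution sets the capacity of learning through synaptic stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In models of structural plasticity, a connection is stabilized when firing rates exceed a threshold, but neurons below the threshold keep sending input. We ask how memory capacity grows with the in-degree $C$ once stabilization is tuned to the firing rate distribution. We consider a neuron that sums its inputs linearly in a strongly diluted feed-forward network. Patterns are independent and presented once, rates are continuous and right-skewed, the error probability is fixed, and unstabilized connections are allowed to be silent. We prove a formula for the capacity, valid up to constant factors in $C$ and in the number of patterns. For a fixed distribution, the capacity per connection tends to zero if and only if the rates belong to the domain of attraction of the Gaussian law. For lognormal rates of fixed logarithmic width $\sigma$, the capacity is asymptotic to an explicit multiple of $\sqrt C\,e^{\sigma\sqrt{\ln C}}$. If $\sigma^2=\beta\ln C$, it equals $C^{1/2+\sqrt{\beta(1-\beta)}+o(1)}$ for $0<\beta\le1/2$ and is of order $C$ for $\beta>1/2$. Independently evolving connections with any fixed number of internal states cannot improve these exponents, even with activity-dependent rewiring.

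## I. Introduction

Learning changes the wiring of the adult brain. Some contacts become strong and durable, while others are removed and replaced (see Fauth et al., 2026, for a review). The outcome for a single contact is often modeled as all-or-none. The activity that drives it is graded: cortical firing rates have a broad, roughly lognormal distribution (Buzsáki and Mizuseki, 2014).

Theories of memory have mostly treated these two features separately. For discrete synapses and binary patterns, the number of memories per neuron is of order $\sqrt C$ for dense activity, and can be proportional to $C$ when almost all inputs are silent (Willshaw et al., 1969; Amit and Fusi, 1994; Dubreuil et al., 2014). Lahiri and Ganguli (2013) bounded the memory of all stationary finite-state synapses driven by binary events. Knoblauch et al. (2014) showed the benefit of rewiring when binary patterns are rehearsed. Graded patterns, including lognormal ones, have been studied with analog Hebbian weights (Pereira and Brunel, 2018; Schönsberg et al., 2021). There the capacity is proportional to $C$, and the rate distribution sets the prefactor.

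The model of Tiddia, Sergi and Golosio (2023) combines the two features. Rates come from a generic continuous distribution, a connection is stabilized when both of its neurons exceed a threshold, and unstabilized connections are periodically rewired. These authors computed a signal-difference-to-noise ratio (SDNR) and converted it into a capacity through a Gaussian approximation. They evaluated it for $C=5000$ and a high-rate fraction of $10^{-3}$.

In this model the high-rate fraction is set by the plasticity threshold, and it can be changed without changing the stimuli. Raising the threshold saves connections, as sparse coding does, but it does not silence the remaining inputs. It is therefore unclear whether a well-tuned network behaves as a dense or as a sparse memory. To our knowledge this question has not been addressed.

We show that the tail of the rate distribution decides the answer. For strongly diluted networks and patterns presented once, we bound the capacity from above and below for every continuous right-skewed distribution. The bounds concern actual error probabilities and require no finite moments. They yield a criterion for vanishing capacity per connection and a phase transition in the width of the lognormal distribution. For lognormal rates of fixed width we also obtain the exact leading term.

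## II. Model description

A neuron of the output population $\mathcal P_2$ receives $C\ge2$ connections from the input population $\mathcal P_1$. A contextual stimulus makes it a *coding* neuron for $m$ training patterns, indexed by $t=1,\dots,m$. Each is presented once. If there are $\mathcal T$ patterns and the coding probability is $\alpha_2$, then $m$ is on average $\alpha_2\mathcal T$.

All input rates are independent, with a distribution $\rho$ on $[0,\infty)$. Let $\nu_{\rm med}$ be a median, and put
$$X=\nu-\nu_{\rm med},\qquad F(y)=P(X>y).$$
We assume throughout that $\rho$ has no atoms and is *right-skewed*:
$$P(X<-y)\le F(y)\qquad(y\ge0).\tag{1}$$
The network is strongly diluted: every connection that is created has its own presynaptic neuron.

We consider three nested classes of learning rules.

- In an **$n$-state rule**, the connections evolve independently and by the same law. At step $t$, a connection reads the rate $\xi_t$ of its current presynaptic neuron. It then draws its next state and decides whether to be rewired, with probabilities depending on $t$, its state and $\xi_t$. A final state $s$ has a real weight $W(s)$.
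- In a **stabilization rule**, there is an initial baseline state $0$ and a stabilized state $1$, with weights $0\le W_{\rm b}\le W_{\rm s}=1$. A baseline connection is stabilized with probability $h_t(\xi_t)$. Otherwise it is rewired with a probability depending only on $t$, which we call the rewiring schedule. Stabilized connections never change.
- A **threshold rule** is a stabilization rule in which $h_t$ is the indicator of the top fraction $\alpha$ of $\rho$.

A rule may depend on $\rho$, $C$ and $m$.

In the test phase, let $s_j$ be the final state of connection $j$. Let $\nu_j^t$ be the rate of its final presynaptic neuron in pattern $t$, and $\nu_j^0$ the rate in an independent pattern. The coding and background signals are
$$S_t=\sum_{j=1}^CW(s_j)\nu_j^t,\qquad S_{\rm b}=\sum_{j=1}^CW(s_j)\nu_j^0 .$$
Fix $\varepsilon\in(0,1/2)$. A rule *stores* $m$ patterns if there is a firing threshold $\Theta$, which may depend on the final states, such that
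$$P(S_{\rm b}>\Theta)\le\varepsilon,\qquad P(S_t\le\Theta)\le\varepsilon\quad(t=1,\dots,m).\tag{2}$$
The capacities $M_{\rm stab}(C)$ and $M_n(C)$ are the largest values of $m$ stored by a stabilization rule and by an $n$-state rule, respectively.

### A. Justification of the model choices

The threshold rule is that of Tiddia et al. (2023), at fixed in-degree and without test noise, seen from one output neuron. In that model, a pattern for which the neuron is not coding leaves no trace on its connections, so it acts as an independent pattern. Strong dilution makes exact their neglect of shared presynaptic neurons. We bound the two kinds of error separately, since otherwise a neuron that is rarely coding could score well by never responding.

The larger classes allow probabilistic stabilization, sliding thresholds, depression and metaplasticity. Condition (1) holds whenever $\nu$ is an increasing convex function of a symmetric variable. This includes the lognormal, exponential and Pareto distributions.

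## III. Theoretical derivations

### A. The trace of a pattern on a connection

Let $p_s$ be the probability that a connection ends in state $s$. For a set of rates $I$, define
$$\Delta_{t,s}(I)=P(\text{final state }s,\ \nu^t\in I)-p_s\rho(I),\qquad \delta_{t,s}=\sup_I|\Delta_{t,s}(I)| .$$
Given the final states, the rates $\nu_j^t$ are independent, with distribution $\rho+\Delta_{t,s}/p_s$ in state $s$.

Let $E_t$ be the event that the connection is not rewired at steps $t,\dots,m$. On $E_t$ we have $\nu^t=\xi_t$. Outside $E_t$, the rate $\nu^t$ was never read and is an independent sample from $\rho$. Hence
$$\Delta_{t,s}(I)={\rm Cov}\bigl(\mathbf 1\{E_t,\ \text{final state }s\},\ \mathbf 1_I(\xi_t)\bigr).\tag{3}$$
This is at most $\min\{\rho(I),1-\rho(I)\}$ in absolute value. By (1),
$$|\Delta_{t,s}(X>y)|\le\min\{\delta_{t,s},F(|y|)\}\qquad(y\in\mathbb R).\tag{4}$$

For a stabilization rule, put $a_t=\langle h_t(\nu)\rangle$ and $u_t=\prod_{i<t}(1-a_i)$. The probability of stabilization at step $t$ is $q_t=u_ta_t$, and $\sum_tq_t=p_1$. Consider a baseline connection that is not stabilized at step $t$. Let $v_t$ and $v_t'$ be the probabilities that it is never rewired from that step on and ends in state $1$ or $0$, respectively. Equation (3) becomes
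$$\Delta_{t,1}(I)=u_t(1-v_t)\,{\rm Cov}(h_t,\mathbf 1_I),\qquad \Delta_{t,0}(I)=-u_tv_t'\,{\rm Cov}(h_t,\mathbf 1_I).\tag{5}$$
Since $|{\rm Cov}(h_t,\mathbf 1_I)|\le a_t$, both states satisfy
$$\delta_{t,s}\le q_t,\qquad \sum_t\delta_{t,s}\le p_1.\tag{6}$$

Appendix A shows that every $n$-state rule satisfies
$$\sum_t\delta_{t,s}\le K_n(\ln Cm)^n\max\{p_s,1/C\},\tag{7}$$
where $K_n$ depends only on $n$. These bounds limit the total trace that a connection can share among the patterns. They play the role of the area bound of Lahiri and Ganguli (2013) for graded rates, time-dependent rules and rewiring.

### B. Clipped signal and noise

For heavy tails, moments can be dominated by rates that a neuron almost never meets. We therefore use moments clipped at a level $b>0$:
$$G(\alpha,b)=\int_0^b\min\{\alpha,F(y)\}\,dy,\qquad V(b)=\bigl\langle\min(X^+,b)^2\bigr\rangle .$$
For $\alpha\le1/2$, the ratio $G(\alpha,b)/\alpha$ is the mean of $\min(X,b)$ over the top fraction $\alpha$.

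Call a triple $(p,\alpha,b)\in(0,1]\times(0,\tfrac12]\times(0,\infty)$ *admissible* for a real $C>0$ if
$$Cp\,V(b)\le b^2,\qquad C\,G(\alpha,b)\ge b.\tag{8}$$
Thus the noise from $Cp$ stabilized connections is at most $b$, while the signal is at least $b$. Each pattern uses a fraction $\alpha$ of the connections, which suggests defining
$$\mathcal M(C)=\sup\{p/\alpha:\ (p,\alpha,b)\text{ admissible for }C\},\tag{9}$$
with $\sup\emptyset=0$.

We use three elementary facts.

1. The function $V(b)/b^2$ is continuous, decreases from $1/2$ to $0$, and is at least $F(b)$.
2. Since $G(\alpha,b)\le\alpha b$, admissibility implies $\alpha\ge1/C$. Hence $\mathcal M(C)\le C$.
3. The function $G$ is concave and nondecreasing in $\alpha$, with $G(0,b)=0$. So if $(p,\alpha,b)$ is admissible for $C$ and $L\ge1$, then $(p/L,\alpha/L,b)$ is admissible for $LC$. Hence $\mathcal M$ is nondecreasing.

### C. Patterns stored by a threshold rule

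**Proposition 1.** *Let $L=36/\varepsilon$. If $m<\mathcal M(C/L)/L^2$, a threshold rule with $W_{\rm b}=0$ stores $m$ patterns under every rewiring schedule.*

*Proof.* Choose $(p,\alpha,b)$ admissible for $C/L$ with $m\alpha\le p/L^2$, and use the top fraction $\alpha$. Since $p_1\le m\alpha$,
$$Cp_1V(b)\le b^2/L,\qquad CG(\alpha,b)\ge Lb .$$
Let $\rho_\alpha$ be $\rho$ conditioned on its top fraction $\alpha$. By (5),
$$P(\text{final state }1,\ \nu^t\in\cdot\,)=(p_1-\kappa_t)\rho+\kappa_t\rho_\alpha,\qquad \kappa_t=\alpha u_t(1-v_t).\tag{10}$$
We have $u_t\ge1-(t-1)\alpha$ and $v_t\le(m-t)\alpha$, so $\alpha/2\le\kappa_t\le p_1$. In pattern $t$, each connection can therefore be regarded as *marked*, with a rate from $\rho_\alpha$, as *ordinary*, with a rate from $\rho$, or as silent. Marked connections have probability $\kappa_t$, and ordinary ones have probability $p_1-\kappa_t$.

Let $\mu$ be the mean of $X$ clipped to $[-b,b]$, and put $g=G(\alpha,b)/\alpha$. By (1) and concavity,
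$$0\le\mu\le G(\tfrac12,b)\le g/2 .$$
With $k$ stabilized connections, set $\Theta=k(\nu_{\rm med}+\mu)+b$. The neuron responds when the sum of $X_j-\mu$ over these connections exceeds $b$.

Let $U$ be this sum in the background pattern, or its ordinary part in pattern $t$. By (1), the probability that one of its terms has $|X_j|>b$ is at most $2Cp_1F(b)\le2/L$. After clipping, the sum has mean zero and variance at most $2Cp_1V(b)\le2b^2/L$. Chebyshev's inequality gives
$$P(|U|>b)\le4/L .$$
This bounds the background error.

The marked connections contribute at least $Y=\sum_{\rm marked}(\min(X_j,b)-\mu)$. Put $\Gamma=C\kappa_tg\ge Lb/2$. Then $\langle Y\rangle\ge\Gamma/2$. Since $0\le\mu\le g/2$, subtracting $\mu$ does not increase the second moment of a marked term, so ${\rm Var}\,Y\le b\Gamma$. Hence
$$P(Y\le\Gamma/4)\le16b/\Gamma\le32/L .$$
As $\Gamma/4>2b$, the coding error is at most $36/L=\varepsilon$. ∎

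### D. Upper bound on the number of patterns

We use the concentration inequality of Esseen (1968). There is an absolute constant $A_0$ such that a sum of $k$ independent copies of $\nu$ falls in any given interval of length $b$ with probability at most
$$A_0\bigl[k\,\langle\min\{(\nu-\nu')^2/b^2,1\}\rangle\bigr]^{-1/2},$$
where $\nu'$ is an independent copy of $\nu$. Restricting the average to the event that $\nu$ and $\nu'$ lie on opposite sides of the median bounds this probability by
$$A_0\bigl[kV(b)/b^2\bigr]^{-1/2}.\tag{11}$$
Put $\eta=(1-2\varepsilon)/3$, and fix $\Lambda\ge1$ such that $2/\Lambda+A_0\sqrt{2/\Lambda}\le\eta$.

**Proposition 2.** *Let an $n$-state rule store $m$ patterns, and let $K\ge1$. Suppose that for each state $s$ there is a state $s'$ with*
$$|W(s)|\le|W(s')|,\qquad \sum_t\delta_{t,s}\le K\max\{p_{s'},1/C\}.$$
*Then $m\le KL\Lambda\max\{1,\mathcal M(LC)\}$, where $L=2n/\eta$.*

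*Proof.* Call $s$ *common* if $Cp_s>2\Lambda$. For each common state choose $b_s>0$ with $Cp_sV(b_s)=\Lambda b_s^2$. Let $B$ be the maximum of $|W(s)|b_s$ over the common states, or $0$ if there are none.

Let $f$ equal $0$ up to $\Theta-B$, equal $1$ above $\Theta$, and be linear in between. By (2), for every $t$,
$$3\eta\le\langle f(S_t)\rangle-\langle f(S_{\rm b})\rangle+P(\Theta-B<S_{\rm b}\le\Theta).\tag{12}$$

The last term is at most $\eta$. This is clear if $B=0$. Otherwise let $s$ attain $B$. By Chebyshev's inequality, at least $Cp_s/2$ connections end in state $s$, except with probability $2/\Lambda$. Condition on all states and on the rates of the connections in other states. Then (11) bounds the remaining probability by $A_0\sqrt{2/\Lambda}$.

To bound the difference in (12), condition on the states and change the rate distributions from background to coding one connection at a time. For a connection in state $s$, the expectation of $f$ changes by $p_s^{-1}\int\psi\,d\Delta_{t,s}$. Here $\psi$ is $f$ averaged over the other rates. It is a monotone function of $X$ with values in $[0,1]$, so
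$$\Bigl|\int\psi\,d\Delta_{t,s}\Bigr|\le\delta_{t,s}.$$

Suppose that $s'$ is common. Then $\psi$ is Lipschitz with constant $1/b_{s'}$, because either $W(s)=0$ or $B\ge|W(s)|b_{s'}>0$. Also $\int|\psi'|\le1$. Integration by parts and (4) give
$$\Bigl|\int\psi\,d\Delta_{t,s}\Bigr|\le\int|\psi'(y)|\min\{\delta_{t,s},F(|y|)\}\,dy\le\frac{2G(\delta_{t,s},b_{s'})}{b_{s'}} .$$
Indeed, the middle integral is largest when $|\psi'|=1/b_{s'}$ on $|y|\le b_{s'}/2$.

On average, $Cp_s$ connections are in state $s$. We sum their contributions, average over $t$ and use the concavity of $G$ to obtain
$$2\eta\le\sum_{s:\ s'\text{ common}}\frac{2C\,G(Kp_{s'}/m,\,b_{s'})}{b_{s'}}+\frac{2n\Lambda K}{m}.$$
If $m>KL\Lambda$, the last term is less than $\eta$. Some common state $s$ must then satisfy $LC\,G(Kp_s/m,b_s)\ge b_s$. The triple $\bigl(p_s/(L\Lambda),\,Kp_s/m,\,b_s\bigr)$ is admissible for $LC$, so $\mathcal M(LC)\ge m/(KL\Lambda)$. ∎

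## IV. Results

### A. Capacity for a generic rate distribution

**Theorem 1.** *There are constants $A=A(\varepsilon)$ and $A_n=A_n(\varepsilon)$ such that, for every atomless $\rho$ satisfying (1) and every $C\ge2$,*
$$\frac{\mathcal M(C/A)}{A}-1\le M_{\rm stab}(C)\le A\max\{1,\mathcal M(AC)\},$$
$$M_n(C)\le A_n(\ln C)^n\max\{1,\mathcal M(A_nC)\}.$$
*The lower bound is attained by a threshold rule with $W_{\rm b}=0$, under any rewiring schedule.*

*Proof.* The lower bound follows from Proposition 1 and the monotonicity of $\mathcal M$. For stabilization rules, (6) lets us apply Proposition 2 with $K=1$ and $s'=1$.

For $n$-state rules, (7) lets us take $s'=s$ and $K=O((\ln Cm)^n)$. Since $\mathcal M(LC)\le LC$, we first get $m=O(C(\ln Cm)^n)$, and hence $\ln m=O(\ln C)$. Substituting this into $K$ gives the result. ∎

We now collect three estimates for evaluating $\mathcal M$. Put
$$\lambda(b)=b^2F(b)/V(b),$$
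and for $\alpha<1/2$ let $b_\alpha$ be the smallest solution of $F(b)=\alpha$.

If $F(b)>0$, the triple $(\lambda(b),F(b),b)$ is admissible for $1/F(b)$. Thus
$$\mathcal M(C)\ge C\lambda(b)\qquad\text{when }F(b)=1/C.\tag{13}$$
For $1/C\le\alpha<1/2$, take $b=C\alpha b_\alpha$ and $p=\min\{1,b^2/(CV(b))\}$. Since $G(\alpha,b)\ge\alpha b_\alpha$, this triple is admissible, and
$$\mathcal M(C)\ge\min\bigl\{1/\alpha,\ C\alpha b_\alpha^2/V(\infty)\bigr\}.\tag{14}$$
Conversely, let an admissible triple have ratio $m=p/\alpha>2$. Then $F(b)\le1/(Cp)\le1/m$, so $b\ge b_{1/m}$. Equation (8) gives
$$m\le\frac{C\,G(\alpha,\infty)^2}{\alpha\,V(b_{1/m})},\qquad \frac1C\le\alpha\le\frac1m .\tag{15}$$

### B. Gaussian background and vanishing capacity per connection

A distribution is in the Gaussian domain of attraction if sums of independent samples, suitably centered and scaled, converge to a Gaussian law.

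**Theorem 2.** *Fix an atomless $\rho$ satisfying (1). Then $M_{\rm stab}(C)/C\to0$ if and only if $\rho$ is in the Gaussian domain of attraction. If $F(y)\asymp y^{-\gamma}$ as $y\to\infty$, then*
$$M_{\rm stab}(C)\asymp\begin{cases}C,&0<\gamma<2,\\ C/\ln C,&\gamma=2,\\ C^{\gamma/(2\gamma-2)},&\gamma>2.\end{cases}$$

*Proof.* A nondegenerate distribution is in the Gaussian domain of attraction exactly when
$$\frac{b^2P(|X|>b)}{\langle X^2\mathbf 1\{|X|\le b\}\rangle}\to0$$
as $b\to\infty$ (Gnedenko and Kolmogorov, 1954, §35). Since $X$ is bounded below, this is equivalent to $\lambda(b)\to0$.

If $\lambda(b)\not\to0$, then (13) and Theorem 1 give $\limsup M_{\rm stab}(C)/C>0$.

Now let $\lambda(b)\to0$. Suppose that admissible triples with $p/\alpha\ge cC$ exist for arbitrarily large $C$, where $0<c\le1$. Then $\alpha\le1/(cC)$ and $p\ge c$. It follows that $CV(b)/b^2\le1/c$, which forces $b\to\infty$. Splitting the integral defining $G$ at $cb/2$ gives
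$$\frac{CG(\alpha,b)}{b}\le\frac{cC\alpha}{2}+CF(cb/2)\le\frac12+\frac{4\lambda(cb/2)}{c^3}.$$
This is eventually less than $1$, contradicting (8). Hence $\mathcal M(C)=o(C)$, and Theorem 1 applies.

For power laws, $b_\alpha\asymp\alpha^{-1/\gamma}$ as $\alpha\to0$, and $G(\alpha,\infty)\asymp\alpha^{1-1/\gamma}$ if $\gamma>1$.

- If $\gamma<2$, then $\lambda(b)\asymp1$, and (13) gives $\mathcal M(C)\asymp C$.
- If $\gamma=2$, then $V(b)\asymp\ln b$. Equation (13) gives the lower bound, and (15) gives $m\ln m=O(C)$.
- If $\gamma>2$, then $V(\infty)<\infty$, and (15) gives $m^{2-2/\gamma}=O(C)$. Equation (14) with $\alpha=C^{-\gamma/(2\gamma-2)}$ matches this.

Theorem 1 transfers these orders to $M_{\rm stab}$. ∎

### C. Lognormal firing rates

Let $\ln\nu$ be Gaussian with standard deviation $\sigma$. The constants in Theorem 1 do not depend on $\rho$, so $\sigma$ may vary with $C$.

**Theorem 3.** *Let $C\to\infty$, with $\sigma$ bounded away from zero and $\sigma^2/\ln C\to\beta\in[0,\infty)$. For every fixed $n\ge2$, both $M_{\rm stab}(C)$ and $M_n(C)$ equal $C^{x(\beta)+o(1)}$, where*
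$$x(\beta)=\begin{cases}\frac12+\sqrt{\beta(1-\beta)},&\beta\le1/2,\\ 1,&\beta>1/2.\end{cases}$$
*For $\beta>1/2$, moreover, $M_{\rm stab}(C)\asymp C$.*

The exponent thus rises along a quarter circle from the dense value $1/2$ to the sparse value $1$. The proof is in Appendix B.

At fixed width the leading constant can also be found. Let $\Phi$ be the standard Gaussian distribution function, and put $d=2\Phi^{-1}(1-\varepsilon)$. For $\varepsilon=0.05$ we get $d\simeq3.3$, the SDNR threshold of Tiddia et al. (2023).

**Theorem 4.** *For lognormal rates with fixed $\sigma>0$, as $C\to\infty$,*
$$M_{\rm stab}(C)\sim m_C:=\frac{\sqrt C\;e^{\sigma\sqrt{\ln C}}}{d\,\sqrt{1-e^{-\sigma^2}}}.$$
*For every fixed $W_{\rm b}\in[0,1)$, this value is approached by lowering the stabilization threshold during training and rewiring after every pattern.*

The proof is in Appendix C.

## V. Discussion

A high plasticity threshold does not by itself turn a graded code into a sparse one. Each pattern recruits the connections of its most active inputs, but these must be detected against the summed activity of all other stabilized connections. For a fixed rate distribution, that sum becomes Gaussian precisely when the capacity per connection vanishes. A capacity proportional to $C$ requires a background whose fluctuations are carried by a few large inputs.

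The transition at $\sigma^2=\frac12\ln C$ lies where the central limit theorem for sums of lognormal variables is known to fail (Bovier et al., 2002; Ben Arous et al., 2005). Theorem 3 connects this point with memory and gives the capacity on both sides of it.

The parameters of Tiddia et al. (2023) correspond to $\sigma\simeq1.12$, whereas $(\frac12\ln5000)^{1/2}\simeq2.06$. They thus lie on the sublinear side. If synapses transmitted $\nu^g$ instead of $\nu$, the same theorems would hold with $g\sigma$ in place of $\sigma$, and the nominal transition would be at $g\simeq1.8$. These figures are only indicative. Corrections decay slowly, and Theorem 4 should not be used as a numerical estimate at $C=5000$.

Theorem 1 also shows that the simple threshold rule is close to optimal. Probabilistic stabilization, sliding thresholds and the rewiring schedule are worth at most constant factors in $C$ and $m$. Depression, activity-dependent pruning and a fixed number of hidden states add at most a power of $\ln C$.

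Several cases are not covered. These include rehearsal, rules that couple connections through an error signal, a number of states growing with $C$, and connections that share presynaptic neurons. Except in Theorem 4, our lower bounds use silent baseline connections. Finally, $\varepsilon$ is fixed, and error-free recall by a whole population is a stronger requirement.

## Bibliography

Amit, D. J. and Fusi, S. (1994). Learning in neural networks with material synapses. *Neural Comput.* 6, 957.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Relat. Fields* 132, 579.

Bovier, A., Kurkova, I. and Löwe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.* 30, 605.

Buzsáki, G. and Mizuseki, K. (2014). The log-dynamic brain: how skewed distributions affect network operations. *Nat. Rev. Neurosci.* 15, 264.

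Dubreuil, A. M., Amit, Y. and Brunel, N. (2014). Memory capacity of networks with stochastic binary synapses. *PLoS Comput. Biol.* 10, e1003727.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. verw. Gebiete* 9, 290.

Fauth, M. et al. (2026). Rewiring of adult neural networks – learning from structural plasticity across multiple scales. arXiv:2610.18024.

Gnedenko, B. V. and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

Knoblauch, A., Körner, E., Körner, U. and Sommer, F. T. (2014). Structural synaptic plasticity has high memory capacity and can explain graded amnesia, catastrophic forgetting, and the spacing effect. *PLoS ONE* 9, e96485.

Lahiri, S. and Ganguli, S. (2013). A memory frontier for complex synapses. *Adv. Neural Inf. Process. Syst.* 26.

Pereira, U. and Brunel, N. (2018). Attractor dynamics in networks with learning rules inferred from in vivo data. *Neuron* 99, 227.

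Schönsberg, F., Roudi, Y. and Treves, A. (2021). Efficiency of local learning rules in threshold-linear associative networks. *Phys. Rev. Lett.* 126, 018301.

Steinke, T., Vadhan, S. and Wan, A. (2014). Pseudorandomness and Fourier growth bounds for width 3 branching programs. arXiv:1405.7028.

Tiddia, G., Sergi, L. and Golosio, B. (2023). A theoretical framework for learning through structural plasticity. arXiv:2307.11735.

Willshaw, D. J., Buneman, O. P. and Longuet-Higgins, H. C. (1969). Non-holographic associative memory. *Nature* 222, 960.

## Appendix A: Total trace of a finite-state connection

Here we prove (7). A read-once branching program of width $w$ reads $N$ bits in a fixed order, keeping one of $w$ states. Its transitions are deterministic and may depend on the step. If its output is $f\in\{0,1\}$ and its inputs are independent fair signs $x_i$, then
$$\sum_{i=1}^N|\langle f\,x_i\rangle|\le c_w(\ln 2N)^{w-2},\tag{A1}$$
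where $c_w$ depends only on $w$ (Steinke et al., 2014, Theorem 1.5). By the triangle inequality, this also holds for random mixtures of such programs. To apply it, we must handle graded rates and rewiring, and obtain a bound proportional to $p_s$.

**Graded rates.** Fix $s$, and choose sets $I_t$ with $|\Delta_{t,s}(I_t)|=\delta_{t,s}$. Generate $\xi_t$ by drawing a fair sign $x_t$ and then sampling from the probability measure
$$\bigl(1+x_t[\mathbf 1_{I_t}-\rho(I_t)]\bigr)\rho .$$
The $\xi_t$ are independent with distribution $\rho$. Given $\xi_t$, the mean of $x_t$ is $\mathbf 1_{I_t}(\xi_t)-\rho(I_t)$. By (3),
$$\Delta_{t,s}(I_t)=\bigl\langle x_t\,\mathbf 1\{E_t,\ \text{final state }s\}\bigr\rangle .$$

**Rewiring.** A *birth* $i$ is specified by a step $u\in\{0,\dots,m-1\}$ and the state of a connection created at the end of that step. The value $u=0$ stands for the initial wiring. Let $\omega_i$ be the probability that this birth occurs.

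Let $f_i$ indicate that a connection started in this way is never rewired and ends in $s$. It depends only on later steps, so it is independent of the birth event. Put
$$\bar f_i=\langle f_i\rangle,\qquad \ell_i=\sum_{t>u}|\langle f_ix_t\rangle| .$$
Decomposing according to the last birth gives
$$\sum_t\delta_{t,s}\le\sum_i\omega_i\ell_i,\qquad\sum_i\omega_i\bar f_i\le p_s,\qquad\sum_i\omega_i\le m.\tag{A2}$$

**Proportionality to $p_s$.** We always have $\ell_i\le m\bar f_i$. Births with $\bar f_i<1/(Cm^2)$ therefore contribute at most $1/C$ to $\sum_i\omega_i\ell_i$.

For any other birth, run $J=\lfloor1/\bar f_i\rfloor$ independent copies of $f_i$ in sequence, and output $1$ if at least one copy does. Once the auxiliary randomness is fixed, this is a branching program in the signs, of length at most $Cm^3$ and width $n+2$. The two extra states record that the present copy has been rewired, or that an earlier copy has succeeded.

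For this mixture of programs, the left side of (A1) is
$$J(1-\bar f_i)^{J-1}\ell_i\ge\frac{\ell_i}{2e\bar f_i}.$$
Hence $\ell_i\le2e\,c_{n+2}\,\bar f_i\,(\ln 2Cm^3)^n$. Inserting this in (A2) proves (7). ∎

## Appendix B: Lognormal distribution of variable width

Here we prove Theorem 3. Since $M_n\ge M_{\rm stab}$, and constant factors in $C$ do not change $\beta$, Theorem 1 reduces the problem to evaluating $\mathcal M(C)$.

Rescale the rates so that $\nu=e^{\sigma Z}$ and $X=\nu-1$, with $Z$ standard Gaussian of density $\varphi$. Let $z_\alpha$ be the upper $\alpha$-quantile of $Z$. Then $b_\alpha=e^{\sigma z_\alpha}-1$, and $z_\alpha\sim\sqrt{2\ln(1/\alpha)}$ as $\alpha\to0$.

**The case $\beta\le1/2$.** Write $x_*=x(\beta)$, so that $\sqrt{2x_*}=\sqrt\beta+\sqrt{1-\beta}$. Then $x_*\ge2\beta$, and $x_*$ solves
$$x+\bigl(\sqrt x-\sqrt{2\beta}\bigr)^2=1.\tag{B1}$$
The left side is strictly increasing for $x\ge2\beta$.

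For the lower bound, take $\alpha=C^{-x_*}$ in (14). Since $V(\infty)\le e^{2\sigma^2}$,
$$\frac{C\alpha b_\alpha^2}{V(\infty)}\ge C^{1-x_*+2\sqrt{2\beta x_*}-2\beta+o(1)}=C^{x_*+o(1)}.$$

For the upper bound, suppose that along a subsequence there are admissible triples with $m=p/\alpha=C^{x+o(1)}$ and $x>x_*$. As $x>2\beta$, eventually $z_\alpha\ge z_{1/m}\ge2\sigma+1$. The range $2\sigma\le Z\le2\sigma+1$ alone gives
$$V(b_{1/m})\ge(1-e^{-2\sigma^2})^2e^{2\sigma^2}P(0\le Z\le1)\ge c\,e^{2\sigma^2}$$
for a constant $c>0$. With $z=z_\alpha$, we also have
$$G(\alpha,\infty)\le e^{\sigma^2/2}\Phi(\sigma-z)\le e^{\sigma z-z^2/2},\qquad\alpha=C^{o(1)}e^{-z^2/2}.$$
Equation (15) now yields
$$m\le C^{1+o(1)}e^{-(z-2\sigma)^2/2}\le C^{1-(\sqrt x-\sqrt{2\beta})^2+o(1)}.$$
By (B1), this contradicts $x>x_*$.

**The case $\beta>1/2$.** Put $z=z_{1/C}$ and $b=b_{1/C}$, so that $2\sigma/z\to\sqrt{2\beta}>1$. We have $\min(X^+/b,1)\le\min(e^{\sigma(Z-z)},1)$, and therefore
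$$\frac{V(b)}{b^2}\le\frac1C+\int_0^\infty e^{-2\sigma y}\varphi(z-y)\,dy\le\frac1C+\frac{\varphi(z)}{2\sigma-z}.$$
Since $\varphi(z)\sim z/C$, it follows that $\liminf\lambda(b)\ge1-(2\beta)^{-1/2}>0$. Equation (13) and $\mathcal M(C)\le C$ give $\mathcal M(C)\asymp C$. ∎

## Appendix C: Lognormal distribution of fixed width

Here we prove Theorem 4. Again let $\nu=e^{\sigma Z}$, whose standard deviation is $\sigma_\nu=e^{\sigma^2}\sqrt{1-e^{-\sigma^2}}$. Let $Q(y)$ be its upper $1/y$-quantile. Gaussian tail asymptotics give, as $y\to\infty$,
$$Q(y)\sim e^{\sigma\sqrt{2\ln y}},\qquad\bigl\langle\nu^l\mathbf 1\{\nu>Q(y)\}\bigr\rangle\sim Q(y)^l/y\quad(l=1,2).\tag{C1}$$
In particular, $Q(cy)\sim Q(y)$ for fixed $c>0$. Since $\sqrt{2\ln m_C}=\sqrt{\ln C}+\sigma+o(1)$,
$$C\,Q(m_C)/m_C\sim d\,\sigma_\nu\sqrt C.\tag{C2}$$
Fix $\zeta\in(0,1)$ and write $W_j=W(s_j)$.

**Lower bound.** Put $m=\lfloor(1-\zeta)^2m_C\rfloor$ and $q=(1-\zeta)/m$. At step $t$, stabilize the top fraction
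$$a_t=\frac{q}{1-(t-1)q}\le\frac q\zeta,$$
and rewire every remaining baseline connection. Then $q_t=q$, $v_t=v_t'=0$ and $p_1=1-\zeta$.

By (5), $S_t$ can be obtained from $S_{\rm b}$ by marking each stabilized connection with probability $q/p_1$ and replacing its rate by one exceeding $Q(\zeta/q)$. The number of marked connections is $(1+o(1))Cq$ in probability. The rates that are replaced have bounded mean, while $Q(\zeta/q)\sim Q(m_C)\to\infty$. By (C2), with probability tending to $1$ uniformly in $t$,
$$S_t-S_{\rm b}\ge d\,\sigma_\nu\sqrt C .$$

The central limit theorem shows that
$$\frac{S_{\rm b}-\langle\nu\rangle\sum_jW_j}{\sigma_\nu\sqrt C}$$
tends to a centered Gaussian of variance $1-\zeta+\zeta W_{\rm b}^2<1$. Take $\Theta=\langle\nu\rangle\sum_jW_j+\frac d2\sigma_\nu\sqrt C$. Both errors are then eventually below $\Phi(-d/2)=\varepsilon$.

**Upper bound.** Suppose that stabilization rules store $m\ge(1+\zeta)m_C$ patterns along a subsequence. Write $p=p_1$, and choose $t$ with $q_t\le p/m$. Comparing the coding and background distributions in total variation, (2) and (6) give
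$$1-2\varepsilon\le C(\delta_{t,0}+\delta_{t,1})\le2Cp/m .$$
Hence $Cp\to\infty$ and $m/p=O(C)$.

Given the state of each connection, couple $\nu_j^0$ and $\nu_j^t$ through their quantiles. Put $Y_j=(\nu_j^t-\nu_j^0)^+$. The $Y_j$ are independent, and $S_t\le S_{\rm b}+\sum_jY_j$. The two expressions in (5) have opposite signs, so
$$P(\nu_j^0\le y<\nu_j^t)=\sum_s\bigl[\Delta_{t,s}(\nu>y)\bigr]^+\le\min\{p/m,\ P(\nu>y)\}.$$
Integrating against $dy$ and $2y\,dy$, and using (C1), gives
$$\langle Y_j^l\rangle\le(1+o(1))\,\frac pm\,Q(m/p)^l\qquad(l=1,2).$$

Since $Q(m/p)=C^{o(1)}$ and eventually $m\ge\sqrt C$, the variance of $\sum_jY_j$ is $o(Cp)$. The function $y^{-1/2}e^{\sigma\sqrt{2\ln y}}$ is eventually decreasing, and $m/p\ge m_C$. By (C1) and (C2),
$$\frac{\langle\sum_jY_j\rangle}{\sigma_\nu\sqrt{Cp}}\le(1+o(1))\frac{\sqrt C}{\sigma_\nu\sqrt m}\,\frac{Q(m/p)}{\sqrt{m/p}}\le\frac{d+o(1)}{\sqrt{1+\zeta}}.$$

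Choose $d'$ strictly between $d/\sqrt{1+\zeta}$ and $d$, and put $D=\sigma_\nu(\sum_jW_j^2)^{1/2}$. The number $k$ of stabilized connections satisfies $k/(Cp)\to1$ in probability, and $D\ge\sigma_\nu\sqrt k$. Hence $S_t\le S_{\rm b}+d'D$ with probability tending to $1$.

Given the states, the Berry–Esseen theorem shows that the distribution function of $(S_{\rm b}-\langle\nu\rangle\sum_jW_j)/D$ is uniformly within $O(k^{-1/2})$ of $\Phi$. Put $\theta=(\Theta-\langle\nu\rangle\sum_jW_j)/D$. The two errors sum to at least
$$\bigl\langle\Phi(-\theta)+\Phi(\theta-d')\bigr\rangle-o(1)\ge2\Phi(-d'/2)-o(1).$$
This eventually exceeds $2\varepsilon$, contradicting (2). Letting $\zeta\to0$ in both bounds proves Theorem 4. ∎
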